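\documentclass{IEEEtran}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\codim}{codim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nc}{n_{\mathrm{cov}}}

\begin{document}
\title{An All-or-Nothing Communication Threshold for Semialgebraic Distributed Kalman Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how many real numbers a distributed Kalman filter must exchange before its correction step is guaranteed to make any progress. The question is raised by a recent ADMM filter whose correction step exchanges only state vectors and is claimed to converge at a rate determined by the graph alone. We consider deterministic algorithms with a bounded number of semialgebraic steps, with sensor models known only locally and no bound on the signal-to-noise ratio. For $N$ nodes and $n$ states, shrinking the distance from the prior mean to the centralized estimate by any fixed factor, for all sensors, requires at least $(N-1)n(n+1)/2+n-1$ numbers. On a broadcast channel this is exactly the cost of finding the sign of one coordinate of that estimate. For two nodes, one more number gives the whole estimate. We also prove a mean-square version for the plant $x_{t+1}=ax_t+w_t$. Suppose that $n$ scalar measurements are split into groups of $m$ and $n-m$, and that fewer than $m(n-m)$ numbers pass between the groups. Then there are sensors for which the centralized error is arbitrarily small, while the distributed filter gains arbitrarily little over open-loop prediction in one coordinate. With $m(n-m)+m$ numbers the error can be made to vanish.
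\end{abstract}

\section{Introduction}

In distributed Kalman filtering (DKF), a network of $N$ sensors estimates an $n$-dimensional state without a fusion center. The centralized correction step can be reproduced by summing one information vector and one information matrix per node \cite{olfati}. The vector has $n$ entries and the matrix has $\nc=n(n+1)/2$, so the matrix dominates the communication. It can be sent in pieces \cite{jeon}, or avoided when the gains are designed offline from all the sensor models \cite{yan}.

Another approach solves the correction step by a distributed iteration on vectors \cite{ryu,decarli}. The speed of such iterations normally depends on the conditioning of the information matrices. Iqbal, Kumar, and S\"arkk\"a \cite{iqbal} proposed a variant of the alternating direction method of multipliers (ADMM) that appears to remove this dependence. Only state estimates are exchanged in its sub-iterations, and its error recursion contains only the graph Laplacian. A number of sub-iterations depending on the graph alone would then halve the error for every choice of sensors. As Section~III shows, that iteration does not in general converge to the centralized estimate. This leaves open whether some other algorithm has the advertised property.

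Existing lower bounds do not settle this question. Abelson \cite{abelson} bounded the number of smooth real messages needed for exact computation by the rank of a mixed Hessian. For a coordinate of the Kalman estimate this rank is at most $2n$. Luo and Tsitsiklis proved an $\Omega(n^2)$ bound for computing an entry of $(X+Y)^{-1}$ exactly with a restricted class of two-way protocols \cite{lt93}, and they studied one-way data fusion in \cite{lt94}. Decision problems with algebraic messages are treated in \cite{grigoriev,blaser}; see \cite{blanc} for recent work. Bounds for exact computation need not survive approximation, since $O(\log d)$ adaptive continuous measurements determine a vector in $\R^d$ to any precision \cite{krieg}. For approximate solutions, the bounds on the number of rounds in \cite{arjevani,scaman} assume that the iterates lie in a span generated by local operations. The quadratic bounds in \cite{dagan,vempala} count bits, and do not limit the number of real messages.

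This paper proves the following results for deterministic semialgebraic protocols with locally known sensor models and unbounded signal-to-noise ratio:
\begin{itemize}
\item Any guaranteed contraction of the error of the prior mean costs at least $c^*=(N-1)\nc+n-1$ numbers, whereas the exact estimate costs at most $(N-1)(\nc+n)$. On a broadcast channel, the sign of one coordinate costs exactly $c^*$ (Theorem~\ref{thm:main}).
\item For $n\ge3$, the weaker guarantee that would follow from \cite{iqbal} costs at least $c^*-N$ numbers. A method that exchanges only state vectors needs about $(1-1/N)n/2$ sub-iterations to meet it, even on a complete graph (Corollary~\ref{cor:L}).
\item For the plant $x_{t+1}=ax_t+w_t$, with $m$ and $n-m$ scalar measurements on the two sides of a cut, fewer than $m(n-m)$ numbers across the cut can leave one coordinate unobserved in the mean-square sense (Theorem~\ref{thm:mse}).
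\item For the same plant with $|a|>1$, time-varying sensors, and $B$ numbers per sample across the cut, the worst-case error grows exponentially in $m(n-m)/B$ (Corollary~\ref{cor:delay}).
\end{itemize}
The proofs have two steps. We first show that even testing whether one coordinate of the estimate is zero takes quadratically many messages. We then show that a protocol too short to perform this test cannot approximate that coordinate when the sensors become precise. The protocols may branch and may exchange any bounded number of bits for free. The bounds do not apply when a bound on the signal-to-noise ratio is known in advance, and for time-invariant sensors the cost of the matrices has to be paid only once.

\section{Problem Formulation}

The plant and its $N\ge2$ sensors are described by
\begin{equation}\label{eq:sys}
x_{t+1}=Fx_t+w_t,\qquad y_{i,t}=H_ix_t+v_{i,t},
\end{equation}
where $x_t\in\R^n$. The initial state and the noises $w_t\sim\mathcal N(0,Q)$ and $v_{i,t}\sim\mathcal N(0,R_i)$ are Gaussian and mutually independent. We write $e_j$ for the $j$th unit vector and $[x]_1=e_1^\top x$.

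Consider one correction step with a common prior $\mathcal N(\hat x^-,P)$, and drop the time index. Node $i$ can form
\begin{equation}\label{eq:pair}
\begin{aligned}
\Omega_i&=H_i^\top R_i^{-1}H_i+\tfrac1NP^{-1},\\
q_i&=H_i^\top R_i^{-1}y_i+\tfrac1NP^{-1}\hat x^-.
\end{aligned}
\end{equation}
Its local estimate and the centralized estimate are
\begin{equation}
\chi_i=\Omega_i^{-1}q_i,\qquad
\hat x=\Big(\sum_i\Omega_i\Big)^{-1}\sum_iq_i .
\end{equation}

A \emph{protocol} is a finite rooted tree in which every vertex belongs to a node, as in \cite{grigoriev,blaser}. At each vertex, that node evaluates a function of its own data and of the earlier messages. At a \emph{message vertex}, the value is a real number and is broadcast to all nodes. At a \emph{branching vertex}, the value is a bit that selects one of two children. At a \emph{leaf}, the value is the output. The \emph{cost} is the largest number of message vertices on a path from the root to a leaf. Thus bits are free, a broadcast is charged once, and only one node has to produce the output. A lower bound in this model holds on every communication graph.

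\begin{assumption}\label{as:local}
The data $(H_i,R_i,y_i)$ are initially known only to node $i$. The protocol may depend arbitrarily on $n$, $N$, $F$, $Q$, the prior, and the graph.
\end{assumption}

\begin{assumption}\label{as:sa}
The function at each vertex is semialgebraic, that is, its graph is a finite Boolean combination of sets defined by real polynomial inequalities.
\end{assumption}

Assumption~\ref{as:sa} allows arithmetic, comparisons, square roots, matrix factorizations, and exact solution of semidefinite programs. Some restriction is necessary, because otherwise a node could interleave the digits of all its data in one number. We use the following standard facts \cite[Ch.~2]{bcr}. Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic subset of a semialgebraic manifold has measure zero if it has empty interior. A semialgebraic function satisfies a nonzero polynomial equation and is continuous outside the zero set of a nonzero polynomial.

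The objective is to find the least cost at which the output $\xi$ satisfies, for some $\rho<1$ and all data,
\begin{equation}\tag{G1}\label{G1}
\|\xi-\hat x\|\le\rho\,\|\hat x^--\hat x\|,
\end{equation}
or the weaker guarantee
\begin{equation}\tag{G2}\label{G2}
\|\xi-\hat x\|\le\rho\max\Big\{\|\hat x^--\hat x\|,\ \max_i\|\chi_i-\hat x\|\Big\}.
\end{equation}
The norm is Euclidean. For $\rho=1$, both hold at no cost with $\xi=\hat x^-$. Summing the pairs \eqref{eq:pair} along a spanning tree achieves $\rho=0$ at cost $(N-1)(\nc+n)$ on any connected graph.

\section{The ADMM Correction Step}

Let $\mathbb L=\mathcal L\otimes I_n$, where $\mathcal L$ is the Laplacian of an undirected connected graph. Let $\Omega=\diag(\Omega_1,\dots,\Omega_N)$, and stack the vectors $q_i$ and $\chi_i$ into $q$ and $\chi$. The sub-iterations of \cite[Algorithm~1]{iqbal} are
\begin{equation}\label{eq:admm}
\begin{aligned}
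\tilde\lambda_{l+1}&=\tilde\lambda_l+\alpha\,\Omega\mathbb L\xi_l,\\
\xi_{l+1}&=\Omega^{-1}(q-\tilde\lambda_{l+1})-\mu\mathbb L\xi_l,
\end{aligned}
\end{equation}
with $\tilde\lambda_0=0$ and $\xi_{i,0}=\hat x^-$. Hence $\xi_1=\chi$ and, for $l\ge1$,
\[
\xi_{l+1}=\xi_l-(\alpha+\mu)\mathbb L\xi_l+\mu\mathbb L\xi_{l-1}.
\]
Theorem~3 of \cite{iqbal} asserts that $\xi_{i,l}\to\hat x$, and its proof gives a geometric rate depending only on $\mathcal L$, $\alpha$, and $\mu$. This would imply \eqref{G2} after a number of sub-iterations independent of $n$ and of the sensors. However, the iteration conserves the following quantity.

\begin{lemma}\label{lem:admm}
The iterates \eqref{eq:admm} satisfy $\sum_i\xi_{i,l}=\sum_i\chi_i$ for all $l\ge1$.
\end{lemma}
\begin{proof}
Summing the first line of \eqref{eq:admm} and substituting gives $\xi_{l+1}=\chi-\mathbb L(\alpha\sum_{j\le l}\xi_j+\mu\xi_l)$. The columns of $\mathcal L$ sum to zero.
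\end{proof}

For example, take $n=1$, $N=2$, $\hat x^-=0$, $P=H_1=R_1=1$, and $H_2=0$. The iterates have average $y_1/3$, whereas $\hat x=y_1/2$. The proof in \cite{iqbal} controls only the disagreement between the nodes, and not their average.

The iteration can be repaired once every node knows $\sum_j\Omega_j$, by replacing $\chi_i$ with $N(\sum_j\Omega_j)^{-1}q_i$. We show in the rest of the paper that every repair needs communication of this size.

\section{Testing a Coordinate of the Estimate}

Let node $i$ hold a point $z_i$ of an open set $Z_i\subseteq\R^{d_i}$, and put $Z=Z_1\times\dots\times Z_N$. A \emph{transcript} of length $k$ on an open set $O\subseteq Z$ is a list of functions
\begin{equation}\label{eq:tr}
\tau_s(z)=g_s\big(z_{i_s},\tau_1(z),\dots,\tau_{s-1}(z)\big),\quad s=1,\dots,k,
\end{equation}
with smooth $g_s$. It \emph{tests} a submanifold $\Sigma\subset Z$ if $O\cap\Sigma$ is nonempty and
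\[
\tau_k=0,\quad d\tau_k\ne0\qquad\text{at every point of }O\cap\Sigma .
\]
Let $\kappa(\Sigma)$ be the least length of a transcript that tests $\Sigma$.

At a point $z$, let $K_i(s)\subseteq\R^{d_i}$ be the common kernel of the rows $\partial g_r/\partial z_i$ with $r\le s$ and $i_r=i$. These are the directions that node $i$ has not revealed after $s$ messages. Induction on $s$ gives the product structure that underlies \cite{abelson}:
\begin{equation}\label{eq:rect}
\ker(d\tau_1,\dots,d\tau_s)=K_1(s)\oplus\dots\oplus K_N(s).
\end{equation}
In particular, $\sum_i\codim K_i(s)\le s$.

Now let $z_i$ parametrize a pair $(A_i,b_i)\in\R^{n\times n}\times\R^n$. Where $M=\sum_iA_i$ is invertible, define
\[
x=M^{-1}\sum_ib_i,\quad \gamma=M^{-\top}e_1,\quad \Sigma=\{z:[x]_1=0\}.
\]
We need three cases.
\begin{itemize}
\item[(A)] $A_i$ is symmetric, and $(A_i,b_i)$ ranges over a small ball around $(I,0)$. Here $d_i=\nc+n$.
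\item[(B)] $n\ge3$, $A_i$ is symmetric, and $b_i=A_i\chi_i$ with $[\chi_i]_1=0$. The pair $(A_i,\chi_i)$ ranges over a small ball around
\[
\big(I+\sigma_i(e_1e_2^\top+e_2e_1^\top),\ \sigma_ie_3\big),
\]
where $0<|\sigma_i|<1$ and $\sum_i\sigma_i=0$. Here $d_i=\nc+n-1$.
\item[(C)] $N=2$. Node 1 holds the first $m_1\ge1$ rows of a square system $Cx=y$, and node 2 holds the other $m_2\ge1$ rows. The pair $(A_i,b_i)$ consists of these rows, padded with zeros.
\end{itemize}
In (B), the centers of the balls give $x=0$ and $\gamma=e_1/N$. We take the balls so small that neither $A_i^{-1}e_1$ nor $\chi_i-x$ is ever a multiple of $\gamma$. In (A) and (B), we also keep the $A_i$ uniformly positive definite. In (C), we write $\gamma_{(1)},\gamma_{(2)}$ for the two blocks of $\gamma$. Both are nonzero on a dense open subset of $\Sigma$, and since testing is local we work on that subset.

Write a tangent vector of node $i$ as $(S,\beta)=(\dot A_i,\dot b_i)$. It changes $(x,\gamma)$ at the rate
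\[
G(S,\beta)=\big(M^{-1}(\beta-Sx),\ -M^{-\top}S^\top\gamma\big).
\]
On pairs $u=(u_1,u_2)\in\R^n\times\R^n$ we use the nondegenerate symmetric form and the operators
\begin{align*}
\langle u,u'\rangle&=u_2^\top Mu_1'+u_2'^{\top}Mu_1,\\
\hat Su&=(M^{-1}Su_1,\ M^{-\top}S^\top u_2).
\end{align*}
Orthogonal complements refer to this form. Direct substitution gives
\begin{align}
\langle u,G(S,\beta)\rangle&=u_2^\top(\beta-Sx)-\gamma^\top Su_1,\label{eq:uG}\\
\langle\hat Su,u'\rangle&=u_2^\top Su_1'+u_2'^{\top}Su_1.\label{eq:Shat}
\end{align}
Thus $\hat S$ is self-adjoint. With $\nu=(0,\gamma)$, the derivative of $[x]_1$ along $(S,\beta)$ is $\langle\nu,G(S,\beta)\rangle$. Define
\begin{gather*}
T_i(s)=GK_i(s),\qquad U_i(s)=T_i(s)^\perp,\\
E_i(s)=K_i(s)\cap\ker G.
\end{gather*}
An element $(S,\beta)$ of $E_i(s)$ satisfies $\beta=Sx$ and $S^\top\gamma=0$. We identify it with $S$, and note that $\hat S\nu=0$.

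We first compute the spaces $U_i(0)$.

\begin{lemma}\label{lem:init}
In cases (A) and (B), $U_i(0)=0$. In case (C),
\[
U_i(0)=\{(0,u_2):u_2\text{ vanishes on block }i\}.
\]
In all cases, $\Sigma$ is a hypersurface with $d[x]_1\neq0$, and $\hat SU_i(0)=0$ for every tangent vector $(S,\beta)$ of node $i$.
\end{lemma}
\begin{proof}
Suppose that \eqref{eq:uG} vanishes for all tangent vectors of node $i$. In (A), varying $\beta$ gives $u_2=0$. Since $\gamma\ne0$, varying $S$ then gives $u_1=0$.

In (B), $\beta=S\chi_i+A_i\dot\chi_i$ with $[\dot\chi_i]_1=0$. Taking $S=0$ gives $u_2=\theta A_i^{-1}e_1$ for a scalar $\theta$. Taking $\dot\chi_i=0$ and $S=hh^\top$ with $h^\top\gamma=0$ gives
\[
\theta\,(h^\top A_i^{-1}e_1)\,\big(h^\top(\chi_i-x)\big)=0.
\]
Both factors are nonzero linear forms on the hyperplane $h^\top\gamma=0$, so $\theta=0$. Then $u_1=0$ as before.

In (C), varying $\beta$ shows that $u_2$ vanishes on block $i$, and hence $S^\top u_2=0$. Since $\gamma_{(i)}\ne0$, varying $S$ gives $u_1=0$. The converse inclusion is immediate. In each case $\nu\notin U_i(0)$, so $d[x]_1\ne0$.
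\end{proof}

Next, we show that a test forces the unrevealed directions of different nodes to be orthogonal. The first relation below is the mixed Hessian condition of \cite{abelson}, which yields only $O(n)$ messages for two nodes. The second uses the order in which the messages are sent and is the source of the quadratic term.

\begin{lemma}\label{lem:orth}
In any of the cases (A)--(C), let a transcript of length $k$ test $\Sigma$. Then there is a point of $\Sigma$ at which, for all $i\ne j$,
\begin{gather}
T_i(k)\subseteq U_j(k),\label{eq:o1}\\
\tr(M^{-1}SM^{-1}S')=0,\quad S\in E_i(k),\ S'\in E_j(k).\label{eq:o2}
\end{gather}
\end{lemma}
\begin{proof}
Pass to an open piece of $\Sigma$ on which all the spaces $K_i(s)$ and $T_i(s)$ have constant dimension, and fix a point there. Every $u\in U_i(s)$ then extends to a smooth section of $U_i(s)$ over $\Sigma$.

Every $\zeta\in K_i(s)$ also extends to a section. To construct it, choose a maximal independent set of the rows defining $K_i(s)$, and project $\zeta$ orthogonally onto their kernel at nearby points. This extension is a smooth function of $(z_i,\tau_1,\dots,\tau_s)$. By \eqref{eq:rect}, the corresponding pair $(S,\beta)$ has zero derivative along $K_j(s)$ for $j\ne i$.

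Since the transcript tests $\Sigma$, the tangent space of $\Sigma$ is $\ker d\tau_k$, and it contains every $K_i(k)$. Hence the extension $(S,\beta)$ of $\zeta\in K_i(k)$ satisfies $\gamma^\top(\beta-Sx)=0$ on $\Sigma$. Differentiating along $\zeta'\in K_j(k)$ gives
\[
0=\dot\gamma^\top(\beta-Sx)-\gamma^\top S\dot x=\langle G\zeta',G\zeta\rangle ,
\]
which proves \eqref{eq:o1}.

Now fix $0\le s\le k$, $S\in E_i(k)\subseteq K_i(s)$, and $u\in U_i(s)$. After extension, the right side of \eqref{eq:uG} vanishes on $\Sigma$. Differentiate it along a vector $\zeta'\in K_j(s)$ that is tangent to $\Sigma$. The terms containing $\dot u$ vanish, because $\beta=Sx$ and $S^\top\gamma=0$ at the base point. By \eqref{eq:Shat}, what remains is
\[
0=u_2^\top S\dot x+\dot\gamma^\top Su_1=\langle\hat Su,G\zeta'\rangle .
\]
The vectors $G\zeta'$ fill $T_j(s)\cap\nu^\perp$, whose orthogonal complement is $W_j(s):=U_j(s)+\R\nu$. Since $\hat S\nu=0$, and by symmetry between $i$ and $j$,
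\begin{equation}\label{eq:swap}
\hat SW_i(s)\subseteq W_j(s),\qquad \hat S'W_j(s)\subseteq W_i(s).
\end{equation}

Message $s$ has only one sender. Therefore $W_i(s)=W_i(s-1)$ or $W_j(s)=W_j(s-1)$. In both cases \eqref{eq:swap} gives
\[
\hat S'\hat S\,W_i(s)\subseteq W_i(s-1),\qquad s=1,\dots,k.
\]
By Lemma~\ref{lem:init}, $\hat SW_i(0)=0$. Thus $(\hat S'\hat S)^{k+1}$ vanishes on $U_i(k)$, and likewise $(\hat S\hat S')^{k+1}$ vanishes on $U_j(k)$. These two operators are adjoint, so the range of the second lies in $U_i(k)^\perp=T_i(k)$. By \eqref{eq:o1}, this range lies in $U_j(k)$, and therefore $(\hat S\hat S')^{2k+2}=0$. The diagonal block $M^{-1}SM^{-1}S'$ is then nilpotent and has trace zero.
\end{proof}

\begin{lemma}\label{lem:count}
Let $c^*=(N-1)\nc+n-1$. Then $\kappa(\Sigma)$ is at least $c^*+1$ in case (A), at least $c^*+1-N$ in case (B), and at least $m_1m_2+1$ in case (C).
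\end{lemma}
\begin{proof}
We work at the point given by Lemma~\ref{lem:orth} and use $\dim K_i(s)=\dim E_i(s)+\dim T_i(s)$.

In (A) and (B), $M$ is positive definite, so the trace in \eqref{eq:o2} is an inner product on symmetric matrices. The spaces $E_i(k)$ are mutually orthogonal subspaces of $\{S=S^\top:S\gamma=0\}$. Their dimensions therefore sum to at most $\nc-n$. By \eqref{eq:o1}, $\dim T_i(k)+\dim T_j(k)\le2n$ for all $i\ne j$, so $\sum_i\dim T_i(k)\le Nn$. Consequently,
\[
k\ge\sum_i\codim K_i(k)\ge\sum_id_i-(\nc-n)-Nn,
\]
which gives the first two bounds.

For (C), recall that if two subspaces are orthogonal under a bilinear pairing of rank $r$, their codimensions sum to at least $r$. By Lemma~\ref{lem:init}, $T_i(0)$ consists of all $u$ with $Mu_1$ supported on block $i$. The pairing $\langle\cdot,\cdot\rangle$ between $T_1(0)$ and $T_2(0)$ thus has rank $m_1+m_2$.

For $S\in E_1(0)$ and $S'\in E_2(0)$, the trace in \eqref{eq:o2} equals $\tr(XX')$, where $X$ is the $(1,2)$ block of $SM^{-1}$ and $X'$ is the $(2,1)$ block of $S'M^{-1}$. These blocks are arbitrary subject to $\gamma_{(1)}^\top X=0$ and $\gamma_{(2)}^\top X'=0$. After orthogonal changes of basis in the two blocks, the constraints say that the first rows of $X$ and $X'$ vanish. This pairing therefore has rank $(m_1-1)(m_2-1)$. Adding the two ranks gives $k\ge m_1m_2+1$.
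\end{proof}

\section{From Tests to Approximate Estimates}

An approximate protocol need not contain a test of $\Sigma$, and its messages need not be smooth. In this section we show that a protocol which is too short to contain a test has a continuous limit at almost every point of $\Sigma$, however its parameters degenerate. We start with a case of the Puiseux theorem with parameters \cite{pawlucki}, and include the proof for completeness.

\begin{lemma}\label{lem:puiseux}
Let $\psi(p,\delta)$ be semialgebraic for $p$ in an open box and $0<\delta<\delta_0$. For every $p^0$ outside a nowhere dense set, there are integers $\ell\ge1$ and $r_0$ such that $\delta^{-r_0}\psi(p,\delta^\ell)$ extends analytically to a neighborhood of $(p^0,0)$.
\end{lemma}
\begin{proof}
Choose a nonzero square-free polynomial $\Phi$ with $\Phi(p,\delta,\psi)=0$. Multiply its leading coefficient and its discriminant in the last variable by a nonzero polynomial outside whose zero set $\psi$ is continuous. Write the product as $\delta^j\Delta(p,\delta)$ with $\Delta(\cdot,0)\not\equiv0$, and suppose that $\Delta(p^0,0)\ne0$.

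Take a small complex polydisc around $(p^0,0)$ and remove $\{\delta=0\}$. Over this set the roots of $\Phi$ form a finite unbranched covering, so they become single-valued after a substitution $\delta\mapsto\delta^\ell$. They are bounded by a power of $1/|\delta|$. After multiplication by a power of $\delta$, they extend holomorphically across $\delta=0$. By continuity, $\psi$ coincides with one of the roots for real $p$ and $\delta>0$.
\end{proof}

The next proof replaces each message by its first informative Laurent coefficient and the terms that follow it. Passing to leading coefficients is a familiar device in approximative algebraic complexity \cite{burgisser}. Here we must also show that the base point can be kept on $\Sigma$.

\begin{lemma}\label{lem:limit}
Let the sets $Z_i$ and the submanifold $\Sigma\subset Z$ be semialgebraic. Consider a protocol whose functions are jointly semialgebraic in their arguments and in a public parameter $\epsilon\in(0,\epsilon_0)$. Let $\phi(z,\epsilon)\in\R$ be its output. If its cost is at most $\kappa(\Sigma)-2$, then for almost every $z^0\in\Sigma$ the limit
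\begin{equation}\label{eq:limit}
\phi^0(z^0)=\lim_{z\to z^0,\ \epsilon\downarrow0}\phi(z,\epsilon)
\end{equation}
exists in $[-\infty,\infty]$, where $z$ ranges over all of $Z$.
\end{lemma}
\begin{proof}
The set of $z^0\in\Sigma$ at which the limit exists is semialgebraic. It is therefore enough to find one such point in a given nonempty open piece of $\Sigma$.

We walk down the tree, keeping a base point $z^0$ in that piece and writing $\epsilon=\delta^\ell$. Finitely many times, we will move $z^0$ slightly within $\Sigma$, shrink its neighborhood, and replace $\ell$ by a multiple. Call a function \emph{regular} if it is analytic near the base point, including at $\delta=0$, and is semialgebraic for $\delta\ge0$. We maintain functions
\[
\tau_s(z,\delta)=g_s(z_{i_s},\tau_1,\dots,\tau_{s-1},\delta),\qquad s=1,\dots,k,
\]
with regular $g_s$, where $k$ is at most the number of message vertices passed. They have two properties:
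\begin{itemize}
\item[(i)] The differentials $d_z\tau_s$ are independent at $(z^0,0)$.
\item[(ii)] For $z$ near $z^0$ and small $\delta>0$, the protocol reaches the current vertex, and all earlier messages are semialgebraic functions of $(\tau,\delta)$.
\end{itemize}
At the root, $k=0$. Suppose that the current vertex belongs to node $i$.

\emph{Coordinates for the knowledge of node $i$.} By (i) and \eqref{eq:rect}, $\codim K_j(k)$ equals the number of indices $s$ with $i_s=j$. The map $z\mapsto(z_i,(\tau_s)_{i_s\ne i})$ determines all of $\tau$, and its differential has kernel $\bigoplus_{j\ne i}K_j(k)$. Counting dimensions shows that it is a submersion. By the inverse function theorem, there is a subvector $\eta$ of $z_i$ such that
\[
p(z,\delta)=(\tau(z,\delta),\eta)
\]
is a submersion in $z$, and $z_i$ is a regular function of $(p,\delta)$. By (ii), the value computed at the vertex is a semialgebraic function $\psi(p,\delta)$.

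\emph{Freedom to move the base point.} We claim that $p(\cdot,0)$ maps every small open piece of $\Sigma$ near $z^0$ onto a set with nonempty interior. Otherwise, its restriction to that piece is nowhere a submersion. Near a point where the restriction has maximal rank, the constant rank theorem gives a smooth function $h$ with $dh\ne0$ and $h(p(z,0))=0$ on $\Sigma$. Since $p(\cdot,0)$ is a submersion on $Z$, the composite has nonzero differential. Then
\[
\tau_1(\cdot,0),\ \dots,\ \tau_k(\cdot,0),\ h(p(\cdot,0))
\]
is a transcript of length $k+1<\kappa(\Sigma)$ that tests $\Sigma$, a contradiction. Hence an arbitrarily small move of $z^0$ within $\Sigma$ places $p^0=p(z^0,0)$ outside any prescribed nowhere dense set.

By Lemma~\ref{lem:puiseux}, after such a move and a change of $\ell$ we have a convergent expansion
\[
\psi(p,\delta)=\sum_{r\ge r_0}\psi_r(\tau,\eta)\,\delta^r
\]
on a box around $p^0$. The coefficients are analytic. They are also semialgebraic, because each is a limit of semialgebraic expressions in $\psi$ and the preceding coefficients.

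\emph{Branching vertex.} The function $\psi$ is continuous for small $\delta>0$ and takes two values, so it is constant. We pass to the corresponding child.

\emph{Message vertex.} If no $\psi_r$ depends on $\eta$, the message is a function of $(\tau,\delta)$, and we add nothing. Otherwise, let $r_1$ be the first index for which $\psi_{r_1}$ depends on $\eta$, and define the regular function
\[
\tau_{k+1}=\sum_{r\ge r_1}\psi_r(\tau,\eta)\,\delta^{r-r_1}.
\]
The message equals $\sum_{r<r_1}\psi_r(\tau)\delta^r+\delta^{r_1}\tau_{k+1}$, so (ii) is preserved. The zero set of $\partial\psi_{r_1}/\partial\eta$ is nowhere dense. Moving $p^0$ off this set preserves (i).

\emph{Leaf.} If all coefficients vanish identically, the limit is zero. Otherwise, move $p^0$ off the zero set of the first coefficient that does not vanish identically. Since $p(z,\delta)\to p^0$, that term determines the limit \eqref{eq:limit}.
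\end{proof}

\section{Communication Analysis}

We now apply Lemma~\ref{lem:limit} to sensors that are precise in all directions, but much less precise in the first direction than in the others. Throughout,
\[
D_\epsilon=\diag(\epsilon,1,\dots,1).
\]

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:local} and \ref{as:sa} hold, and let $c^*=(N-1)\nc+n-1$.
\begin{enumerate}
\item A protocol that satisfies \eqref{G1} for some $\rho<1$ and all data has cost at least $c^*$.
\item If $n\ge3$, a protocol that satisfies \eqref{G2} for some $\rho<1$ and all data has cost at least $c^*-N$.
\item The least cost of a protocol that outputs the sign of $[\hat x]_1$ for all data is exactly $c^*$.
\end{enumerate}
The lower bounds hold already for $\hat x^-=0$ and $P=H_i=I$, with arbitrary $R_i\succ0$ and $y_i$.
\end{theorem}
\begin{proof}
Given $z$ from case (A) or (B), let node $i$ form
\[
\Omega_i=\epsilon^{-4}D_\epsilon A_iD_\epsilon,\qquad q_i=\epsilon^{-4}D_\epsilon b_i .
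\]
For small $\epsilon$ we have $\Omega_i\succ I/N$. These pairs then arise in \eqref{eq:pair} from $H_i=I$, $R_i=(\Omega_i-I/N)^{-1}$, and $y_i=R_iq_i$. Running the given protocol on these data defines a protocol on $Z$ with parameter $\epsilon$ and the same cost. The centralized estimate is $\hat x=D_\epsilon^{-1}x$. The local estimates are $D_\epsilon^{-1}A_i^{-1}b_i$, which in case (B) equal $\chi_i$ and are bounded.

Use case (A) for parts 1 and 3, and case (B) for part 2. Suppose that the cost is below the stated bound. By Lemma~\ref{lem:count}, it is at most $\kappa(\Sigma)-2$. Let $\phi$ be the first coordinate of the output, or the output itself in part 3. Lemma~\ref{lem:limit} gives a point $z^0\in\Sigma$ with a limit $\phi^0$.

Since $d[x]_1\ne0$, there is a smooth curve $z(s)$ with $z(0)=z^0$ and $[x(z(s))]_1=s$. For a fixed $r\in\R$, use the input $z(\epsilon r)$ and let $\epsilon\downarrow0$. Then $[\hat x]_1=r$, and the other coordinates of $\hat x$ tend to those of $x(z^0)$. The output $\phi$ tends to $\phi^0$, which does not depend on $r$. Either guarantee would give
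\[
|\phi^0-r|\le\rho\,(|r|+c_0)\qquad\text{for all }r\in\R,
\]
with a constant $c_0$ independent of $r$. This fails for large $|r|$. In part 3, the choices $r=\pm1$ would give both $\phi^0=1$ and $\phi^0=-1$.

It remains to show that Algorithm~\ref{alg} attains $c^*$. Let $\Omega_\Sigma=\sum_i\Omega_i$ and $g=\Omega_\Sigma^{-1}e_1$. Then $[g]_1>0$, and $g$ spans the Euclidean orthogonal complement of the last $n-1$ columns of $\Omega_\Sigma$. Node 1 knows these columns after step 1, and the vector it computes is $\bar g=g/[g]_1$. Hence $\sum_i\bar g^\top q_i=[\hat x]_1/[g]_1$ has the required sign. The cost is $(N-1)(\nc-1)+(n-1)+(N-1)=c^*$.
\end{proof}

\begin{algorithm}[t]
\caption{The sign of $[\hat x]_1$ with $c^*$ numbers}\label{alg}
\begin{algorithmic}[1]
\State Each node $i\ge2$ broadcasts the upper triangle of $\Omega_i$, except for its $(1,1)$ entry.
\State Node 1 finds the vector $\bar g$ with $[\bar g]_1=1$ that is orthogonal to the last $n-1$ columns of $\sum_i\Omega_i$. It broadcasts the other $n-1$ entries of $\bar g$.
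\State Each node $i\ge2$ broadcasts $\bar g^\top q_i$.
\State Node 1 outputs the sign of $\sum_i\bar g^\top q_i$.
\end{algorithmic}
\end{algorithm}

For two nodes, $c^*=n(n+3)/2-1$. The best factor $\rho$ in \eqref{G1} is therefore $1$ up to cost $n(n+3)/2-2$, and it is $0$ at cost $n(n+3)/2$. Next, we state the consequence for iterations on vectors.

\begin{corollary}\label{cor:L}
Let Assumptions \ref{as:local} and \ref{as:sa} hold and let $n\ge3$. Suppose that a correction step consists of $L$ sub-iterations, in each of which every node broadcasts one vector in $\R^n$. If it satisfies \eqref{G2} for some $\rho<1$ and all data, then
\[
L\ge\Big(1-\frac1N\Big)\frac{n+1}{2}-\frac1n .
\]
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main}, $NnL\ge c^*-N\ge(N-1)\nc-N$.
\end{proof}

The full filter of \cite{iqbal} also broadcasts $\nc$ numbers per node and sample, which it uses for the covariance. With $L=1$, its cost is $N(\nc+n)$. Theorem~\ref{thm:main} shows that a first correction step satisfying \eqref{G1} can save at most a fraction $1/N+2/(n+3)$ of this cost, even if no covariance is required.

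Theorem~\ref{thm:main} takes the worst case over the measurement values. We now draw the measurements from \eqref{eq:sys} and consider the error with respect to the true state. Split the network into two groups that hold $m$ and $n-m$ scalar measurements, where $1\le m<n$. Communication inside a group is free, so a filter becomes a two-party protocol. Its vertices at time $s$ may use all local data up to time $s$, and only the numbers that cross between the groups are counted. We take
\begin{equation}\label{eq:hard}
F=aI,\quad Q=I,\quad H_s=C_sD_\epsilon,\quad R=\epsilon^4I,
\end{equation}
where $H_s\in\R^{n\times n}$ is the stacked measurement matrix at time $s$ and $R$ is the stacked noise covariance. For invertible $C_s$, the estimate $H_s^{-1}y_s$ has mean-square error $O(\epsilon^2)$, and hence so does the centralized Kalman filter.

\begin{theorem}\label{thm:mse}
Let Assumptions \ref{as:local} and \ref{as:sa} hold, and let $\xi_t$ be the estimate of any node at time $t$. Suppose that fewer than $m(n-m)$ numbers cross between the groups during the times $t-d+1,\dots,t$, where $1\le d\le t$. Then, for the system \eqref{eq:hard},
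\begin{equation}\label{eq:mse}
\liminf_{\epsilon\downarrow0}\ \mathbb E\big\{[\xi_t-x_t]_1^2\big\}\ \ge\ \sum_{j=0}^{d-1}a^{2j}
\end{equation}
for almost every $(C_1,\dots,C_t)$. If $d=t$, then \eqref{eq:mse} also holds for time-invariant sensors $C_s=C$, for almost every $C$.

Conversely, $m(n-m)+m$ numbers at time $t$ give the second group an estimate with mean-square error $O(\epsilon^2)$ whenever $C_t$ is invertible.
\end{theorem}
\begin{proof}
Let $\mathcal W=\{t-d+1,\dots,t\}$. Let $z$ consist of $(C_s,y_s)$ for $s\in\mathcal W$, with a single matrix $C$ in the time-invariant case. Each group holds its own rows. Define $f_s=[C_s^{-1}y_s]_1$ and
\[
\Sigma_d=\{z:\ \det C_s\ne0,\ f_s=0\text{ for all }s\in\mathcal W\}.
\]

We first show that $\kappa(\Sigma_d)\ge m(n-m)+1$. Let a transcript of length $k$ test $\Sigma_d$ near $z^0$. The differentials $df_s$ are independent, so $d\tau_k=\sum_s\alpha_s\,df_s$ at $z^0$, with $\alpha_{s_0}\ne0$ for some $s_0$. Let $(C_{s_0},y_{s_0})$ vary freely. For $s\ne s_0$, keep $C_s=C_s^0$ in the time-varying case, and in both cases set
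\[
y_s=C_s(C_s^0)^{-1}y_s^0 .
\]
Each group can perform this substitution on its own rows, and it makes $f_s$ vanish identically for $s\ne s_0$. The substituted transcript therefore tests the hypersurface of case (C), and Lemma~\ref{lem:count} gives the claim.

Now fix the \emph{past}, meaning the matrices $C_s$, the states, and the normalized measurement noises $\epsilon^{-2}v_s$ up to time $t-d$. The earlier data are then polynomials in $\epsilon$. The earlier messages are semialgebraic functions of $\epsilon$, and the earlier branches are constant for small $\epsilon$. What remains is a protocol in $z$ with parameter $\epsilon$ and cost at most $m(n-m)-1\le\kappa(\Sigma_d)-2$. By Lemma~\ref{lem:limit}, its output $[\xi_t]_1$ has a limit at almost every point of $\Sigma_d$.

Let $x_s'$ denote the last $n-1$ coordinates of $x_s$. For fixed states and normalized noises,
\[
y_s\ \longrightarrow\ C_s\begin{bmatrix}0\\x_s'\end{bmatrix}\qquad\text{as }\epsilon\downarrow0 .
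\]
The variables $(C_s,x_s')_{s\in\mathcal W}$ parametrize $\Sigma_d$, and the $x_s'$ have a joint density given the past. The set on which the limit fails to exist is semialgebraic jointly in these variables and the past, so Fubini's theorem applies. For almost every choice of the matrices, $[\xi_t]_1$ thus converges almost surely to an extended real function $\phi^0$ of the past and of $(x_s')_{s\in\mathcal W}$. On the other hand,
\[
[x_t]_1=a^d[x_{t-d}]_1+\sum_{j=0}^{d-1}a^j[w_{t-1-j}]_1 .
\]
The last sum has mean zero and is independent of $(\phi^0,x_{t-d})$. Fatou's lemma gives \eqref{eq:mse}.

For the converse, the first group puts its $m$ equations of $H_tx=y_t$ in reduced row echelon form. It announces the pivot columns with bits, and sends the other $m(n-m)$ coefficients and the $m$ right-hand sides. The second group then computes $H_t^{-1}y_t$.
\end{proof}

The right side of \eqref{eq:mse} is the error of a $d$-step open-loop prediction from a known state. A bandwidth limit therefore acts as a delay.

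\begin{corollary}\label{cor:delay}
In the time-varying setting of Theorem~\ref{thm:mse}, suppose that at most $B$ numbers cross between the groups per sample, where $1\le B<m(n-m)$. Put
\[
d=\Big\lceil\frac{m(n-m)}{B}\Big\rceil-1,\qquad
\bar d=\Big\lceil\frac{m(n-m)+m}{B}\Big\rceil .
\]
Every such filter satisfies \eqref{eq:mse} at each $t\ge d$, for almost every $(C_1,\dots,C_t)$. Conversely, there is such a filter whose mean-square error in each coordinate at the second group has a limit of at most $\sum_{j=0}^{2\bar d-3}a^{2j}$ as $\epsilon\downarrow0$, for all $t\ge\bar d$ and all invertible $C_s$.
\end{corollary}
\begin{proof}
The lower bound follows from $dB<m(n-m)$. For the upper bound, send the reduced equations of every $\bar d$th sample, starting with the first, over $\bar d$ consecutive samples. The newest decoded sample is then at most $2\bar d-2$ steps old, and the second group predicts from it.
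\end{proof}

\section{Numerical Examples}

Table~\ref{tab} evaluates Theorem~\ref{thm:main}. The last column is $\lceil(c^*-N)/(Nn)\rceil$, the number of vector sub-iterations that \eqref{G2} requires. For large $n$, any guaranteed progress costs almost as much as the exact estimate.

\begin{table}[h]
\centering
\caption{Real numbers exchanged in one correction step}\label{tab}
\begin{tabular}{rrrrr}
\hline
$N$&$n$&Needed for \eqref{G1}&Enough for $\xi=\hat x$&$L\ge$\\
\hline
2&4&13&14&2\\
2&100&5\,149&5\,150&26\\
100&20&20\,809&22\,770&11\\
100&100&500\,049&509\,850&50\\
\hline
\end{tabular}
\end{table}

For Corollary~\ref{cor:delay}, take $n=100$ and two nodes with $50$ time-varying measurements each. If each node sends one state vector per sample, then $B=200$ and $d=12$. For $a=1.2$, the worst-case mean-square error exceeds $178$, while the centralized error on the same instances is arbitrarily close to zero.

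\section{Conclusion}

We showed that, for semialgebraic protocols with locally known sensors, a correction step that makes progress uniformly over all sensors costs as much, to leading order in $n$, as sending the information matrices of all but one node. A convergence rate that depends only on the graph, as sought in \cite{iqbal}, therefore cannot be obtained by exchanging state vectors alone. In the mean-square sense, a cut that carries too few numbers can leave a coordinate unobserved although the centralized filter recovers it almost exactly.

Three questions remain open. The lower and upper bounds for \eqref{G1} differ by $(N-2)n+1$. For two nodes with arbitrary sensors, we have only placed the cost of a bounded mean-square error ratio between $\lfloor n^2/4\rfloor$ and $n(n+3)/2$. Finally, the proofs do not say how precise the sensors must be to defeat a given protocol.

\end{document}
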